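# How Long Can Clients Skip? The Critical Staleness of CC-FedAvg Is Exponential in $1/r^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** CC-FedAvg lets a fraction $r$ of the clients replace local training by their last update, provided that each of them trains once in every $W$ rounds. Its original analysis shrinks the learning rate in proportion to $1/(rW)$. We ask how large $W$ can be when the learning rate is not reduced and the clients choose freely when to train. For smooth convex losses and identically distributed data, the critical value is $W=\exp(\Theta(1/r^2))$, for any number of local steps. Below it, every schedule converges, and bounded noise and data heterogeneity add only an error term of their own order. Above it, honest clients with exact gradients can prevent convergence by their timing alone. For strongly convex losses of condition number $\kappa$, the largest fraction of clients that may skip for arbitrarily long is $\Theta(1/\sqrt{\ln\kappa})$. If no client is ever absent from aggregation, we determine $\ln W$ up to a factor $\ln(1/r)$.

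## I. Introduction

Federated averaging (FedAvg) [2] asks the same amount of computation from every client. CC-FedAvg, proposed by Zhang, Wu, Cheng and Liu [1], lets a client with a small budget resend its previous update instead. The client itself decides when to do so. The method is described by two numbers: the fraction $r$ of such clients and the longest interval $W$ between two of their trainings.

The theory and the experiments in [1] treat these numbers differently. For fixed smoothness, the convergence theorem requires $\eta K=O(1/(rW))$, where $\eta$ is the learning rate and $K$ is the number of local steps. At a fixed learning rate, it therefore covers $W=O(1/r)$. The experiments over a grid of $(r,W)$ show almost no loss until both numbers are large. This suggests a question: *if the clients choose their own timing, where in the $(r,W)$ plane does CC-FedAvg stop converging?*

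We answer it for convex losses. Let $L$ be the smoothness constant and $\lambda=\min\{1,\eta KL\}$. Our contributions are as follows.

- We prove that every schedule is safe when $r^2\ln(\lambda W)$ is below an absolute constant, for every $K$ and every $\eta\le1/L$. For example, $r=1/40$ allows $W=e^{25}$ at the full learning rate. For strongly convex losses, a small value of $r^2\ln\kappa$ removes the need for any bound on $W$.
- We prove that both conditions are sharp up to absolute constants. The counterexample is strongly convex, and all clients hold the same data. It uses rounds in which constrained clients are absent from aggregation. Without such rounds, our counterexample loses a factor $\ln(1/r)$ in the exponent.
- We show that this behavior is specific to general convex losses. Quadratics tolerate every $W$ when $r<1/2$, whereas a non-convex loss can fail at $\lambda W=O(1/r^2)$.

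## II. Related Work

**Reusing stale updates.** MIFA [3] and FedStale [4] also aggregate stored updates. With one local step and full participation, CC-FedAvg is the incremental aggregated gradient method. Its sharpened analyses under arbitrary bounded delays [5], [6] use step sizes of order $1/(LW)$, and [7] handles stale gradients with diminishing step sizes. The results in [5], [6] allow every component to be stale and arbitrarily different from the others. We instead assume bounded heterogeneity and exploit a small $r$. The closest result is Theorem 1 of [1], which also covers non-convex losses. For convex losses we enlarge its range of $W$ from linear in $1/r$ to exponential in $1/r^2$, and show that this is the true order.

**Asynchronous training.** In asynchronous SGD, a delayed gradient is applied once. The dependence on the largest delay can then be weakened [8], and delay-independent constant step sizes are possible [9]. CC-FedAvg applies a stored update up to $W$ times. Theorem 3 shows that the dependence on $W$ cannot then be removed for any $r>0$.

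**Last-iterate analysis.** We borrow the suffix-averaging argument of Shamir and Zhang [10] and apply it to squared gradient norms. To handle local steps, we spread a displacement over several nonexpansive steps, as in privacy amplification by iteration [13]. Our counterexamples start from a maximum of affine functions, as do the last-iterate lower bounds in [11], [12]. The additional difficulty here is that every perturbation must be an update that the run itself produced earlier.

## III. CC-FedAvg with Self-Chosen Schedules

### A. Setting

There are $N$ clients, and the global loss is $f=\frac1N\sum_i f_i$. Of these clients, $M=rN$ are *weak*, where $0<r\le1/2$. A client that *trains* in round $t$ takes $K$ gradient steps of size $\eta$ from $x_t$. It stores and sends the resulting displacement $\Delta_t^i$.

All clients train in round $0$, and the clients that are not weak train in every round. In each later round, a weak client does one of three things:

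- it trains;
- it *estimates*, by resending its stored update (Strategy 3 of [1]);
- it is *absent*, because it is not selected or is dropped (Strategy 1 of [1]). It keeps its stored update.

With $\mathcal S_t$ the set of clients that are not absent, the server computes
$$x_{t+1}=x_t+\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}\Delta_t^i .$$
At most a fraction $r$ of these updates are estimates.

In a *$W$-schedule*, every weak client trains at least once in every $W$ consecutive rounds. The choices are otherwise arbitrary and may depend on the iterates. A schedule has *full participation* if nobody is ever absent.

### B. Motivation

A stored update acts as a force of relative size $r$. Energy estimates control the average of $\|\nabla f\|^2$, but a client may train exactly at a peak and then replay that peak for $W$ rounds. The question is therefore how high a force can drive a peak.

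We will show that each time scale adds at most a constant times the squared force to the squared gradient norm. There are about $\ln(\lambda W)$ relevant scales. The feedback loop thus has gain about $r\sqrt{\ln(\lambda W)}$.

## IV. Theoretical Analysis

### A. Convergence Analysis

**Assumption 1 (Smooth Convex Loss).** *The function $f$ is convex and $L$-smooth, $f^*=\inf f>-\infty$, and $0<\eta\le1/L$.*

**Assumption 2 (Bounded Local Error).** *Every gradient used in a local step at a point $x$ is within $\sigma$ of $\nabla f(x)$.*

Uniform bounds $\sigma_L$ on the gradient noise and $\sigma_G$ on $\|\nabla f_i-\nabla f\|$ give $\sigma=\sigma_L+\sigma_G$. Identical data and exact gradients give $\sigma=0$.

Write $\ln_+=\max\{\ln,0\}$ and
$$h=\eta K,\qquad G(x)=x-\eta\nabla f(x),\qquad F(x)=\frac{x-G^K(x)}h,\qquad D=\frac{2(f(x_0)-f^*)}h .$$
We use two standard facts [14]: $G$ is nonexpansive, and
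$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac\eta2\|\nabla f(x')-\nabla f(x)\|^2. \tag{1}$$
Nonexpansiveness implies $\|\nabla f(G(x))\|\le\|\nabla f(x)\|$. It also implies that an update computed at $x_s$ is within $h\sigma$ of $-hF(x_s)$.

Let $s_t$ be the round in which the oldest update aggregated in round $t$ was computed. Then
$$x_{t+1}=G^K(x_t)+h\varepsilon_t,\qquad E_t:=\|\varepsilon_t\|\le2r\max_{s_t\le s\le t}\|F(x_s)\|+\sigma. \tag{2}$$
Set $\varepsilon_t=0$ and $E_t=0$ for $t<0$.

Lemma 2 in Appendix A constructs points $\hat x_t$, with $\hat x_0=x_0$, and numbers $a_t\ge0$. With $\psi_t=\sqrt{a_t}+2E_{t-1}$, they satisfy
$$\|F(x_t)\|\le\psi_t,\qquad\|\nabla f(x_t)\|\le(1+hL)\psi_t, \tag{3}$$
$$\sum_{s=t_1}^{t_2}\big(a_s-E_{s-1}^2\big)\le\frac2h\big(f(\hat x_{t_1})-f^*\big), \tag{4}$$
and, for $1\le n\le t+1$,
$$\psi_t\le\Big(\frac1n\sum_{s=t-n+1}^ta_s\Big)^{1/2}+\Big(3+\sqrt{\ln_+(\lambda n)}\Big)\max_{t-n\le s<t}E_s. \tag{5}$$
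If $f$ is $\mu$-strongly convex and $\rho=(1-\eta\mu)^K$, they also satisfy
$$f(\hat x_{t+1})-f^*\le\rho\big(f(\hat x_t)-f^*\big)+(1-\rho)\frac{E_{t-1}^2}{2\mu}. \tag{6}$$

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $r\big(5+\sqrt{\ln_+(\lambda W)}\big)\le1/4$. Then, for every $W$-schedule and every $T\ge W$,*
$$\Big(\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\Big)^{1/2}\le(1+\eta KL)\left[\big(1+108\,r\sqrt W\big)\sqrt{\frac{2(f(x_0)-f^*)}{\eta KT}}+34\,\sigma\right].$$

*Proof.* Let $\omega=\sqrt{\ln_+(\lambda W)}$. For $s\ge W$, let $\bar a_s$ be the mean of $a_{s-W+1},\dots,a_s$. For $s<W$, let $\bar a_s=D$.

Apply (5) with $n=\min\{W,s+1\}$. When $s<W$, bound the mean in (5) by $D+\max_{s'<s}E_{s'}^2$, using (4). In both cases,
$$\psi_s\le\sqrt{\bar a_s}+(4+\omega)\max_{s-W\le s'<s}E_{s'}. \tag{7}$$

Divide the rounds $t<T$ into epochs $[bW,(b+1)W)$. Let $\mathcal E_b$ be the largest $E_t$ in epoch $b$, and let $\mathcal A_b$ be the sum of the $a_t$ in that epoch divided by $W$. Both are zero for $b<0$. Since $s_t>t-W$, equations (2), (3) and (7) give
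$$\mathcal E_b\le2r\big(\mathcal A_b+\mathcal A_{b-1}+\mathcal A_{b-2}+D\,\mathbf 1_{b\le1}\big)^{1/2}+2r(4+\omega)\big(\mathcal E_b^2+\mathcal E_{b-1}^2+\mathcal E_{b-2}^2\big)^{1/2}+\sigma .$$

Put $Q=W\sum_b\mathcal E_b^2$. Then $\sum_{t<T}E_t^2\le Q$, and (4) gives $W\sum_b\mathcal A_b\le D+Q$. There are at most $2T/W$ epochs, so Minkowski's inequality yields
$$
\begin{aligned}
\sqrt Q&\le2r\sqrt{3(D+Q)+2WD}+2\sqrt3\,r(4+\omega)\sqrt Q+\sigma\sqrt{2T}\\
&\le2r\sqrt{5WD}+2\sqrt3\,r(5+\omega)\sqrt Q+\sigma\sqrt{2T}.
\end{aligned}
$$
The last coefficient of $\sqrt Q$ is at most $\sqrt3/2<7/8$. Hence $\sqrt Q\le16r\sqrt{5WD}+8\sigma\sqrt{2T}$. Finally,
$$\Big(\sum_{t<T}\psi_t^2\Big)^{1/2}\le\sqrt{D+Q}+2\sqrt Q\le\sqrt D+3\sqrt Q,$$
and (3) completes the proof. ∎

**Theorem 2.** *Under Assumptions 1 and 2, let $f$ be $\mu$-strongly convex and let $\kappa=L/\mu$. Suppose that $r(5+\sqrt{\ln\kappa})\le1/4$. If every weak client trains infinitely often, then*
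$$\limsup_{t\to\infty}\|\nabla f(x_t)\|\le3(1+\eta KL)\big(5+\sqrt{\ln\kappa}\big)\sigma .$$
*In particular, $x_t$ converges to the minimizer when $\sigma=0$.*

*Proof.* Take $n=\lceil1/(h\mu)\rceil$, so that $\lambda n\le2\kappa$. Let $\delta_t=\max_{t-n\le s<t}E_s$. For $t\ge n$, (4) and (5) give
$$\psi_t\le\Big(2\mu\big(f(\hat x_{t-n+1})-f^*\big)+\delta_t^2\Big)^{1/2}+\big(3+\sqrt{\ln2\kappa}\big)\delta_t. \tag{8}$$
Let $\Gamma=6+\sqrt{\ln\kappa}$. Then $\sqrt2+3+\sqrt{\ln2\kappa}\le\Gamma$ and $2r\Gamma\le3/5$.

By (6), $2\mu(f(\hat x_t)-f^*)\le2\mu(f(x_0)-f^*)+\max_{s<t}E_s^2$. Thus $\psi_t\le C_0+\Gamma\max_{s<t}E_s$ for all $t$, with a finite constant $C_0$. Equations (2) and (3) now give $E_t\le2rC_0+\sigma+\frac35\max_{s<t}E_s$, so $E_t$ is bounded.

Let $\bar E=\limsup E_t$. By (6), $\limsup2\mu(f(\hat x_t)-f^*)\le\bar E^2$. By (8), $\limsup\psi_t\le\Gamma\bar E$. Since $s_t\to\infty$, (2) gives $\bar E\le\frac35\bar E+\sigma$. Therefore $\limsup\psi_t\le\frac52\Gamma\sigma$, and (3) gives the claim. ∎

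### B. Non-Convergence

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix $r=M/N\in(0,1/2]$, $K\ge1$ and $0<\eta\le1/L$. Let all clients have the same loss and use exact gradients.*

*(a) There are an $L$-smooth, strongly convex $f$ of condition number at most $e^{C/r^2}$, an initial point, and a $W$-schedule with $\lambda W\le e^{C/r^2}$, such that*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2>0 .$$

*(b) The same holds with full participation if $C/r^2$ is replaced by $Cr^{-2}\ln(1/r)$.*

The proof builds a path along which the gradient grows by a factor of order $1/r$. The weak clients train at the end of the path. Their stored update is then strong enough to push the model back to the start.

Let $B\ge1/r$. A *route of size $B$* consists of legs $j=0,\dots,n$, where $n\le B$. Leg $j$ has a gradient $g_j$ and a direction $v_j$, both of norm at most $B$. Each leg $j\ge1$ has a duration $\tau_j\in[1/B,1]$. Some legs, including leg $n$, are called *stations*. We require:

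- **(R1)** $\langle g_j-g_k,v_j\rangle\ge0$ whenever $j<k$.
- **(R2)** $\tau_j\langle g_{j-1}-g_j,v_j\rangle\ge\|g_{j-1}-g_j\|\sum_{l>j}\tau_l\|v_l-v_j\|$ whenever $j\ge1$.
- **(R3)** $\langle(1-r)g_0+rg_n,g_0\rangle\le-1$.
- **(R4)** At a station $j\ge1$, $\langle g_{j-1}-g_j,v_j\rangle\ge1/B$. At a station $j<n$, $g_{j+1}=g_j$ and $\langle g_j-g_k,v_{j+1}\rangle\ge1/B$ for all $k>j+1$.
- **(R5)** $v_j=(1-r_j)g_j+r_jy_j$, where $r_j\in[0,r]$ and $r_0=0$. Here $y_j$ is the gradient of the last station before $j$, or $g_n$ if there is none.

Lemma 3 in Appendix A turns a route of size $B$ into a non-convergent run whose condition number and $\lambda W$ are both $B^{O(1)}$. The run has full participation if leg $0$ is a station and $r_j=r$ for all $j\ge1$. It remains to construct the routes. Below, $c$, $C$ and $\alpha$ denote positive absolute constants.

*Proof of Theorem 3(a).* Let $m=3\lceil10^6/r^2\rceil$ and $n=m+2$. Let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal. Define four periodic sequences:

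| $j \bmod 3$ | $\zeta_j$ | $\nu_j$ | $p_j$ | $q_j$ |
|---|---|---|---|---|
| 0 | 20 | 20 | −19 | 39 |
| 1 | 21 | 0 | 21 | −1 |
| 2 | 22 | 10 | 20 | −11 |

Set $A_0=10^4$ and $A_j=A_{j-1}+q_j-p_j$. The increments are $-22,-31,58$ in turn. Hence $9947\le A_j\le A_m$ for $j\le m$, and
$$R:=\sqrt{A_m}=\sqrt{10^4+5m/3}\ge2236/r .$$

Put $\beta_j=1-p_j/A_{j-1}>0$, $w_0=100\,\mathbf e_1$, and
$$w_j=\beta_jw_{j-1}+\big(p_j+q_j-p_j^2/A_{j-1}\big)^{1/2}\mathbf e_{j+1}.$$
The radicand is positive because $p_j+q_j\ge9$. Direct calculation gives
$$\|w_j\|^2=A_j,\qquad\langle w_j-w_{j-1},w_j\rangle=q_j,\qquad\|w_j-w_{j-1}\|^2=p_j+q_j,$$
and $\langle w_k,w_j\rangle=A_j\beta_{j+1}\cdots\beta_k>0$ for $k\ge j$.

For $j\le m$, define
$$g_j=\zeta_j\mathbf e_0+w_j,\qquad\tilde v_j=\nu_j\mathbf e_0+w_j,\qquad r_j=\frac{\zeta_j-\nu_j}{\zeta_j-\nu_j+R/4},\qquad v_j=(1-r_j)\tilde v_j .$$
The last two legs have $r_j=0$ and
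$$g_{m+1}=v_{m+1}=\tfrac13(w_m-R\mathbf e_0),\qquad g_n=v_n=-\tfrac14R\mathbf e_0 .$$
Leg $n$ is the only station. Condition (R5) holds by construction, because $r_j\le84/R\le r$. Condition (R3) holds because its left side is at most $10400-5rR\le-1$.

*Condition (R1).* Let $j<k\le m$. For $k=j+1$,
$$\langle g_j-g_k,\tilde v_j\rangle=\nu_j(\zeta_j-\zeta_{j+1})+p_{j+1},$$
which equals $1,20,1$ for $j\equiv0,1,2$. For $k=j+2$, the inner product is
$$\nu_j(\zeta_j-\zeta_{j+2})+p_{j+1}+p_{j+2}-\frac{p_{j+2}q_{j+1}}{A_{j+1}},$$
which is within $0.1$ of $1,1,12$, respectively.

Three consecutive $A_i$ differ by less than one percent, and three consecutive $p_i$ are $21,20,-19$ in some order. The product of three consecutive $\beta_i$ is therefore at most $\exp(-\sum p_i/A_{i-1})<1$. Since $\zeta_{k+3}=\zeta_k$, we obtain $\langle g_{k+3},\tilde v_j\rangle\le\langle g_k,\tilde v_j\rangle$ whenever $j\le k\le m-3$. This settles all $k\le m$.

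For $j\le m<k$, the inequality $\nu_j\ge0$ gives
$$\langle g_k,\tilde v_j\rangle\le\langle w_m,w_j\rangle\le\langle g_m,\tilde v_j\rangle\le\langle g_j,\tilde v_j\rangle .$$
Finally, $\langle g_{m+1}-g_n,v_{m+1}\rangle=R^2(\frac29-\frac1{12})>0$.

*Conditions (R2) and (R4).* For $1\le j\le m$, the table gives
$$\langle g_{j-1}-g_j,\tilde v_j\rangle=\nu_j(\zeta_{j-1}-\zeta_j)-q_j=1 .$$
For the last two legs, $\langle g_{j-1}-g_j,v_j\rangle$ equals $R(R-60)/9$ and $R^2/48$. So this inner product is at least $1/2$ on every leg $j\ge1$, which gives (R4).

For $j\le m$, we have $\|g_j-g_{j-1}\|\le5$ and $\|v_j-g_j\|=r_j\|g_n-g_j\|\le C$. Hence $\|v_l-v_j\|\le C(l-j)$ for $j<l\le m$. All gradients and directions have norm at most $CR$. Therefore (R2) holds with
$$\tau_j=\alpha^j\ \ (1\le j\le m),\qquad\tau_{m+1}=\alpha^{m+1}R^{-2},\qquad\tau_n=\alpha^nR^{-4},$$
if $\alpha$ is small enough. The route has size $e^{O(n)}=e^{O(1/r^2)}$, and Lemma 3 applies. ∎

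*Proof of Theorem 3(b).* Let
$$P=\Big\lceil\frac2r\ln\frac2r\Big\rceil,\qquad J=\Big\lceil\frac{16}r\Big\rceil,\qquad R_m=(1-r)^{-m/2}.$$
Take orthonormal $\mathbf e_0,\dots,\mathbf e_{P-1}$ and set $\mathbf e_P=-\mathbf e_0$. Define $\beta>0$ and $\theta\in(0,\pi/2)$ by $\beta\cos\theta=r$ and $\beta\sin\theta=\sqrt{1-r}$. Then $3/4\le\beta^2\le1-r/2$.

Leg $0$ has $g_0=v_0=\mathbf e_0$. It is followed by legs $(m,i)$ in lexicographic order, where $0\le m<P$ and $0\le i\le J$:
$$v_{m,i}=R_m\beta^{i/J}\Big(\cos\frac{i\theta}J\,\mathbf e_m+\sin\frac{i\theta}J\,\mathbf e_{m+1}\Big),\qquad g_{m,i}=\frac{v_{m,i}-rR_m\mathbf e_m}{1-r}.$$
We call $m$ the phase. Note that $g_{m,0}=v_{m,0}=R_m\mathbf e_m$ and $g_{m,J}=R_{m+1}\mathbf e_{m+1}$.

The stations are leg $0$ and the legs $(m,J)$. Thus (R5) holds with $r_j=r$ for $j\ge1$. Condition (R3) holds because $g_n=-R_P\mathbf e_0$ and $R_P\ge2/r$.

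*Condition (R1).* Leg $0$ repeats leg $(0,0)$, so it suffices to treat the legs $(m,i)$. Within a phase, $g_j-g_k=(v_j-v_k)/(1-r)$ and $\|v_k\|\le\|v_j\|$. This gives (R1) within the phase.

A gradient in phase $m'$ has the form $a\mathbf e_{m'}+b\mathbf e_{m'+1}$, with $0\le a\le R_{m'}$ and $b\ge0$. If $m'>m$, such a gradient $g$ satisfies $\langle g,\mathbf e_m\rangle\le0$ and $\langle g,\mathbf e_{m+1}\rangle\le R_{m+1}$. Both coefficients of $v_{m,i}$ are nonnegative, so
$$\langle g,v_{m,i}\rangle\le\langle g_{m,J},v_{m,i}\rangle\le\langle g_{m,i},v_{m,i}\rangle .$$

*Condition (R2).* On a leg $(m,0)$, the gradient equals the preceding one and there is nothing to prove. For $i\ge1$, use $\beta^{-1/J}\ge1+r/(4J)$ and $\cos(\theta/J)\ge1-r/(12J)$ to obtain
$$\langle g_{m,i-1}-g_{m,i},v_{m,i}\rangle=\frac{\|v_{m,i}\|^2}{1-r}\Big(\beta^{-1/J}\cos\frac\theta J-1\Big)\ge c\,r^2R_m^2. \tag{9}$$
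Consecutive gradients, and consecutive directions, differ by at most $CrR_m$ within phase $m$ and at its end. Also $R_{m+1}\le\sqrt2R_m$. So $\|v_l-v_j\|\le CrR_m2^{l-j}$ when $j$ is in phase $m$ and $l>j$. Hence (R2) holds with $\tau_j=\alpha^j$, if $\alpha$ is small enough.

*Condition (R4).* Equation (9) gives its first part. Every leg $k$ after $(m,0)$ has $\langle g_k,\mathbf e_m\rangle\le\beta^{1/J}R_m$. Therefore $\langle g_{m,0}-g_k,v_{m,0}\rangle\ge1-\beta^{1/J}\ge cr^2$, which gives its second part.

The route has $n=P(J+1)=O(r^{-2}\ln(1/r))$ and size $e^{O(n)}$. Lemma 3 completes the proof. ∎

Let $W_c$ be the largest $W$ for which, with $\sigma=0$, the mean of $\|\nabla f(x_t)\|^2$ tends to zero for every loss satisfying Assumption 1, every initial point and every $W$-schedule. Define $W_c^{\mathrm{full}}$ in the same way for full participation. Theorems 1 and 3 give the following.

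**Corollary 1.** *For $r\le1/40$, with constants independent of $N$, $K$, $\eta$ and $L$,*
$$\ln(\lambda W_c)=\Theta(r^{-2}),\qquad c\,r^{-2}\le\ln(\lambda W_c^{\mathrm{full}})\le C\,r^{-2}\ln(1/r).$$

### C. Discussion

**Influence of $r$.** Theorems 2 and 3(a) show that, as $\kappa\to\infty$, the largest fraction of clients that may skip for arbitrarily long has order $1/\sqrt{\ln\kappa}$. No positive fraction is safe for all condition numbers. With one weak client among $N$, the critical staleness satisfies $\lambda W_c=e^{\Theta(N^2)}$.

**Influence of $W$.** Below the threshold, $W$ does not restrict the learning rate, but it still affects our bound on the number of rounds. With $\sigma=0$ and $\eta KL=1$, Theorem 1 reaches mean squared gradient $\epsilon$ once $T\ge W$ and $T\ge C(1+r^2W)L(f(x_0)-f^*)/\epsilon$. A learning rate of order $1/(rW)$ gives the factor $rW$ in place of $r^2W$. For $\sigma>0$, the theorem guarantees only an error of order $\sigma$.

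**Influence of convexity.** Two examples with $\sigma=0$ place the exponential threshold in context.

First, let $f$ be a strongly convex quadratic minimized at $0$, and let $r<1/2$. In an eigenbasis, $hF$ multiplies each coordinate by some $a\in(0,1]$. That coordinate satisfies
$$|x_{t+1}|\le\big(1-(1-2r)a\big)\max_{s_t\le s\le t}|x_s| .$$
It is therefore bounded, and taking upper limits shows that it tends to zero whenever $s_t\to\infty$. This is the classical maximum-norm argument (see [5]). Quadratics thus reveal no threshold in $W$.

Second, let $b=h/\lambda=\max\{h,1/L\}$. Choose a periodic, piecewise linear function $\phi$ with mean zero, values in $[-r/2,1]$ and slopes at most $1/b$ in absolute value. It can be chosen to equal $1$ on a plateau of length $2b$ and to have period $O(b/r)$. The non-convex loss with $f'=-\phi$ is $L$-smooth and bounded below.

Start at the left end of a plateau. Let the weak clients train whenever the iterate first enters the left half of a new plateau, and let them estimate otherwise. Their stored update is always $h$. Every round therefore moves right by between $rh/2$ and $h$, and no left half is missed. The run meets $|f'|=1$ once in every $W=O(1/(\lambda r^2))$ rounds, forever.

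## V. Conclusion

On smooth convex losses, the convergence of CC-FedAvg under self-chosen schedules is governed by $r^2\ln(\lambda W)$. A small group of clients can reuse updates for exponentially many rounds without forcing a smaller learning rate, but not for arbitrarily many. The threshold is sharp up to constants when weak clients may be absent. Under full participation, the factor $\ln(1/r)$ in Corollary 1 remains open.

## Appendix A. Important Lemmas

**Lemma 1.** *Under Assumption 1, let $z_k=G(z_{k-1})+\eta u_k$ and $g_k=\nabla f(z_k)$. Then*
$$f(z_k)\le f(z_{k-1})-\tfrac\eta2\|g_{k-1}\|^2+\tfrac\eta2\|u_k\|^2, \tag{10}$$
$$\|g_k\|\le\|g_{k-1}\|+\eta L\|u_k\|, \tag{11}$$
$$\sum_{k=s+1}^t\|g_k\|^2\le(t-s)\|g_s\|^2+\sum_{k=s+1}^t\|u_k\|^2\qquad(s<t). \tag{12}$$

*Proof.* Inequality (1), with $x=z_k$ and $x'=z_{k-1}$, gives
$$\tfrac2\eta\big(f(z_k)-f(z_{k-1})\big)\le2\langle g_k,u_k\rangle-\|g_k\|^2-\|g_{k-1}\|^2. \tag{13}$$
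This implies (10). Inequality (11) follows from $\|\nabla f(G(z))\|\le\|\nabla f(z)\|$ and smoothness.

Next, (1) with $x=z_s$ and $x'=z_t$ gives
$$\tfrac2\eta\big(f(z_t)-f(z_s)\big)\ge2\sum_{k=s+1}^t\langle g_s,u_k-g_{k-1}\rangle+\|g_t-g_s\|^2 .$$
Compare this with the sum of (13), and use
$$\sum_{k=s+1}^t\|g_{k-1}-g_s\|^2+\|g_t-g_s\|^2=\sum_{k=s+1}^t\|g_k-g_s\|^2 .$$
The result is
$$\sum_{k=s+1}^t\big(\|g_k\|^2-\|g_s\|^2\big)\le\sum_{k=s+1}^t\big(2\langle g_k-g_s,u_k\rangle-\|g_k-g_s\|^2\big)\le\sum_{k=s+1}^t\|u_k\|^2,$$
which is (12). ∎

**Lemma 2.** *Under Assumption 1, for any sequence $x_{t+1}=G^K(x_t)+h\varepsilon_t$, there are $\hat x_t$ and $a_t$ satisfying (3)–(5), and also (6) in the strongly convex case.*

*Proof.* Set $z_0=x_0$. For $0\le k<K$, define
$$\eta u_{tK+k+1}=\frac{G^{k+1}(x_t)-G(z_{tK+k})}{K-k},\qquad z_{tK+k+1}=G(z_{tK+k})+\eta u_{tK+k+1}.$$
The last step of each round gives $z_{(t+1)K}=G^K(x_t)$. Hence $x_t-z_{tK}=h\varepsilon_{t-1}$. By nonexpansiveness and induction on $k$,
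$$\|G^k(x_t)-z_{tK+k}\|\le(K-k)\eta E_{t-1},\qquad\|u_{tK+k+1}\|\le E_{t-1}.$$

Put $\hat x_t=z_{tK}$ and $a_t=\frac1K\sum_{k=0}^{K-1}\|g_{tK+k}\|^2$. Summing (10) gives (4). Combining (10) with $\|\nabla f\|^2\ge2\mu(f-f^*)$ gives (6).

For $0\le k\le K$,
$$x_t-z_{tK+k}=h\varepsilon_{t-1}+\eta\sum_{j<k}\big(g_{tK+j}-u_{tK+j+1}\big),$$
and this vector has norm at most $h\psi_t$. Taking $k=K$ bounds $F(x_t)$. Taking a $k<K$ with $\|g_{tK+k}\|\le\sqrt{a_t}$ and using smoothness bounds $\nabla f(x_t)$. This proves (3).

For (5), let $\delta=\max_{t-n\le s<t}E_s$. Let $S_j$ be the mean of the $j$ values $\|g_k\|^2$ ending at $k=(t+1)K-1$. For $j<nK$, (12) shows that the value just before these is at least $S_j-\delta^2$. Thus
$$S_j\le S_{j+1}+\frac{\delta^2}{j+1}.$$
With $J=\min\{n,\lceil1/\lambda\rceil\}$, summation gives
$$S_{JK}\le S_{nK}+\delta^2\ln(n/J)\le S_{nK}+\delta^2\ln_+(\lambda n).$$

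Some $s\in(t-J,t]$ has $a_s\le S_{JK}$. By (11) and Minkowski's inequality,
$$\sqrt{a_t}\le\sqrt{a_s}+(J-1)hL\delta\le\sqrt{a_s}+\delta .$$
Since $S_{nK}$ is the mean appearing in (5) and $E_{t-1}\le\delta$, (5) follows. ∎

**Lemma 3.** *Fix $K\ge1$ and $0<\eta\le1/L$. A route of size $B$ yields an $L$-smooth, strongly convex loss and a $W$-schedule for which the mean of $\|\nabla f(x_t)\|^2$ stays bounded away from zero. The condition number and $\lambda W$ are $B^{O(1)}$. If leg $0$ is a station and $r_j=r$ for all $j\ge1$, the schedule has full participation.*

*Proof.* **Step 1: a convex function along the route.** Set $\tau_0=6B^3$, $X_0=0$ and $X_{j+1}=X_j-\tau_jv_j$. Identify leg $j$ with the segment $[X_j,X_{j+1}]$. Define affine functions by
$$\ell_0=\langle g_0,\cdot\rangle,\qquad\nabla\ell_j=g_j,\qquad\ell_j(X_j)=\ell_{j-1}(X_j).$$

At a point of the path after $X_j$,
$$\ell_j-\ell_{j-1}=\sum_{l\ge j}\tau'_l\langle g_{j-1}-g_j,v_l\rangle,$$
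where $\tau'_l\le\tau_l$ is the time spent on leg $l$ so far. Condition (R2) makes the term $l=j$ nonnegative. It also shows that each later inner product is at least $-\|g_{j-1}-g_j\|\|v_l-v_j\|$, and that the completed term $l=j$ covers all these losses. Thus $\ell_j\ge\ell_{j-1}\ge\dots\ge\ell_0$ on leg $j$.

For $k>j$, (R1) says that $\ell_j-\ell_k$ is nonincreasing along leg $j$. Its final value is $(\ell_{j+1}-\ell_k)(X_{j+1})$, which is nonnegative by backward induction on $j$. So $\ell_j$ is the largest affine piece on leg $j$.

Now define
$$\ell_*(x)=\frac{\|x\|/(2B)-r\langle g_n,x\rangle}{1-r},\qquad\Phi=\max\{\ell_*,\ell_0,\dots,\ell_n\}.$$
The function $(1-r)(\ell_0-\ell_*)$ is $2B$-Lipschitz. By (R3), it is at least $s/2$ at the point $-sg_0$. The legs after leg $0$ have total length at most $B^2$. This function is therefore nonnegative on the whole path, and at least $B^3$ from $X_1$ onward.

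We conclude that $\Phi$ is convex and $2B$-Lipschitz, that $g_j\in\partial\Phi(X)$ for every $X$ on leg $j$, and that
$$\Phi(0)=0,\qquad(1-r)\Phi(x)+r\langle g_n,x\rangle\ge\frac{\|x\|}{2B}. \tag{14}$$

Let $j$ be a station. By (R4) and the comparisons above, $\ell_j$ exceeds every different piece by at least $B^{-2}$ at $X_{j+1}$. Hence $\Phi=\ell_j$ within distance $1/(4B^3)$ of $X_{j+1}$.

**Step 2: smoothing.** Replace $(f,\eta,L,x_0)$ by $(cf(\cdot/c),c\eta,L/c,cx_0)$. This scales all iterates by $c$ and preserves the gradients, $\lambda$ and the condition number. We may therefore assume
$$h=\lambda\gamma^2,\qquad\gamma=B^{-C_1},$$
where $C_1$ is a large absolute constant. Then $L\ge\gamma^{-2}$. Below, $O_B(\cdot)$ hides a fixed power of $B$ that does not depend on $C_1$.

Let
$$f(x)=\min_{x'}\Big\{\Phi(x')+\frac{\|x-x'\|^2}{2\gamma}\Big\}+\frac\gamma2\|x\|^2 .$$
By the standard properties of the Moreau envelope [14], $f$ is $\gamma$-strongly convex and $(2/\gamma)$-smooth. Moreover, $\nabla f(x)=\xi+\gamma x$ for some $\xi\in\partial\Phi(x-\gamma\xi)$.

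The path lies within distance $7B^4$ of the origin. Work in the ball of radius $8B^4$, where $\|\nabla f\|\le3B$. Gradient norms do not increase during local training, so $\|F(x)\|\le3B$ and the local iterates stay within $3Bh$ of $x$.

Thus $F(x)$ is within $O_B(\gamma)$ of an average of subgradients of $\Phi$, taken at points within $O_B(\gamma)$ of $x$. For $x,x'$ in the ball, $\xi=F(x)$ therefore satisfies
$$\Phi(x')\ge\Phi(x)+\langle\xi,x'-x\rangle-O_B(\gamma). \tag{15}$$
The same holds for any convex combination of values of $F$ at points of the ball within $O_B(\gamma)$ of $x$.

Within distance $1/(8B^3)$ of the end of a station $j$, both $F(x)$ and $\nabla f(x)$ equal $g_j+O_B(\gamma)$. Training there stores $-h(g_j+O_B(\gamma))$, regardless of earlier errors.

**Step 3: following the route.** All weak clients act together. Suppose that $\|x\|\le\sqrt\gamma$ and that their stored update is $-h(g_n+O_B(\gamma))$.

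Group the rounds into blocks of $I=\lceil\gamma/h\rceil\ge1/\gamma$ rounds, and put $h'=Ih\in[\gamma,2\gamma]$. For leg $j$, run $\lfloor\tau_j/h'\rfloor$ blocks. In each block, the weak clients estimate in $\lfloor Ir_j/r\rfloor$ rounds and are absent in the others. If $j$ is a station, finish the leg with one round in which everyone trains.

As long as the stations are reached accurately, one block maps $x$ to
$$x^+=x-h'\big[(1-r_j)\xi+r_jy_j+O_B(\gamma)\big],$$
where $\xi$ satisfies (15). Compare this with a step $X^+=X-h'v_j$ along leg $j$. From (15) and $g_j\in\partial\Phi(X)$ we get $\langle\xi-g_j,x-X\rangle\ge-O_B(\gamma)$. Hence (R5) gives
$$\|x^+-X^+\|^2\le\|x-X\|^2+O_B(h'\gamma).$$

Each leg therefore increases the distance to the reference point by $O_B(\sqrt\gamma)$. This includes rounding the number of blocks and the extra training round. There are at most $B+1$ legs. For large $C_1$, the total error is below $1/(8B^3)$. By induction, the run stays in the ball and reaches every station accurately.

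Suppose that leg $0$ is a station and $r_j=r$ for $j\ge1$. Then absences occur only on leg $0$. The weak clients can train in those rounds instead, without changing the iterates. This gives full participation.

**Step 4: returning to the start.** After station $n$, the weak clients estimate in every round until $\|x\|\le\sqrt\gamma$. Each such round has the form $x^+=x-hv$, where $v=(1-r)F(x)+rg_n+O_B(\gamma)$. By (14), and (15) with $x'=0$,
$$\langle v,x\rangle\ge\frac{\|x\|}{2B}-O_B(\gamma).$$
For $\|x\|>\sqrt\gamma$ and large $C_1$, it follows that
$$\|x^+\|^2\le\|x\|^2-\frac{h\|x\|}{2B},\qquad\text{so}\qquad\|x^+\|\le\|x\|-\frac h{4B}.$$
The return takes $O_B(1/h)$ rounds and restores the hypothesis of Step 3.

Start at $x_0=X_{n+1}$, where everyone trains in round $0$, and then alternate Steps 4 and 3 forever. Each lap has at most $O_B(1/h)=B^{O(1)}/\lambda$ rounds and contains a training round at station $n$.

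Finally, (R3) gives $r\|g_n\|\|g_0\|\ge1+\frac12\|g_0\|^2$, so $\|g_n\|\ge2$. Every lap thus contains a round with $\|\nabla f(x_t)\|\ge1$, which proves the lemma. ∎
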